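# Mixture-Size Lower Bounds for Projected Policy Gradients in Mean-Field Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Gaussian components are needed to approximate the policy gradient in discrete-time mean-field control. In continuous state spaces, Transport REINFORCE replaces the population law by a $K$-component mixture, and its gradient guarantees concern the resulting projected objective. We show that the true gradient can require far more components than the true objective. In dimension $d$, we construct smooth problems on which $\mathrm{poly}(d)$ components approximate the objective to any inverse-polynomial accuracy, while every encoder chosen independently of the reward needs $2^{\Omega(d)}$ components for a small relative gradient error. These problems have exponentially many policy parameters; a variant with unit-variance rewards has only one. For mixtures with nearly identity covariances and sub-Gaussian means, moving at bounded speed in a Hermite norm, we prove matching bounds. Gradient accuracy $\delta$ takes $d^{\Theta(\log(1/\delta))}$ components for small $\delta\ge e^{-\sqrt d}$, whereas $\mathrm{poly}(d/\delta)$ components suffice for the objective. Finally, we give one planar model in which the likelihood-projected objectives converge uniformly, yet for every $K$ the projected gradient at a fixed policy is the negative of the true one, provided the fit is differentiable there.

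## 1 Introduction

We consider policy-gradient methods for finite-horizon mean-field control (MFC) on $\mathbb R^d$. The gradient contains a term that records how the policy moves the population law. Recent model-free estimators of this term work with a finite-dimensional description of that law. We ask how large the description must be.

On a finite state space the description is exact, and Meunier et al. (2026) estimate the term by randomizing logits. The closest work, Jamal et al. (2026), introduces Transport REINFORCE and treats continuous states by encoding the law as a mixture of $K$ Gaussians. This replaces the objective $J$ by a projected objective $J_K$. They bound $|J_K-J|$ by the Wasserstein projection error $\varepsilon_K$, and they bound the bias and mean-square error of their estimator relative to $\nabla J_K$. They do not compare $\nabla J_K$ with $\nabla J$, and we know of no work that does.

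Results on mixture approximation, such as Li and Barron (1999) and Ma et al. (2024), concern a single law. The difficulty with derivatives is that a mixture adapts its components to the current law, but its first-order variations lie in a linear space. Objectives therefore benefit from nonlinear approximation, while gradients are limited by linear approximation. Barron (1993) separated these two kinds of approximation for neural networks, and Ghorbani et al. (2021) studied the analogous limits of linearized networks.

We prove three results.

- **An exponential gap (Theorem 3.1).** On an explicit family with up to $2^{d/5}$ policy parameters, a smooth encoder attains $\varepsilon_K\le\epsilon$ with $\mathrm{poly}(d/\epsilon)$ components. No reward-independent encoder of subexponential size approximates the gradient on this family. The same lower bound holds for the Transport REINFORCE estimator, at all scales and sample sizes.
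- **Matching bounds under Gaussian noise (Theorems 3.3 and 3.5).** For the class of flows in Assumption 3.2, we construct an encoder that approximates both the law and its derivative. For smooth models, this transfers guarantees from $\nabla J_K$ to $\nabla J$. Its size $d^{O(\log(1/\delta))}$ is optimal up to the constant in the exponent when $e^{-\sqrt d}\le\delta\le\delta_0$.
- **Inconsistency of the likelihood encoder (Theorem 3.6).** In one planar model with one parameter, for every $K$, the constrained likelihood fit either is not differentiable at a fixed policy or reverses the gradient there.

The hard laws are Gaussian except in hidden directions, as in Diakonikolas et al. (2017). The encoder starts from the stable approximation method of Cohen et al. (2022). We add a smooth realization by ordered positive mixtures and a correction that makes the derivative accurate.

## 2 Background

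We use the setting of Jamal et al. (2026). A policy with parameter $\theta\in\Theta\subset\mathbb R^{d_\theta}$ generates population laws $\mu^\theta=(\mu_t^\theta)_{t=1}^T$. Let $F(\theta,m)$ be the expected return of one agent when the population arguments $m=(m_t)_{t=1}^T$ are prescribed. Then $J(\theta)=F(\theta,\mu^\theta)$. Throughout, $c$ and $C$ denote positive absolute constants.

**Projection.** Fix a unit vector $e$, and call $\langle e,y\rangle$ the *height* of a Gaussian with mean $y$. Let $\mathcal Z_K$ be the set of parameters of $K$-component mixtures with positive weights, positive definite covariances and strictly increasing heights. It is open and convex, of dimension
$$q_K=K-1+Kd+Kd(d+1)/2\le 3Kd^2 .$$
The decoder $\mathcal D_K$ maps parameters to the mixture. An *encoder* is a measurable map $\mathcal E_K:\mathcal P_2(\mathbb R^d)\to\mathcal Z_K$, and $\mathcal G_K=\mathcal D_K\circ\mathcal E_K$. Applying these maps at each time, set
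$$z^\theta=\mathcal E_K(\mu^\theta),\qquad F_K(\theta,z)=F(\theta,\mathcal D_K(z)),\qquad J_K(\theta)=F_K(\theta,z^\theta),$$
and $\varepsilon_K=\sup_{\theta,t}\mathcal W_2(\mathcal G_K(\mu_t^\theta),\mu_t^\theta)$. With the sensitivity matrix $D^\theta=\nabla_\theta z^\theta$,
$$\nabla J_K(\theta)=\nabla_\theta F_K(\theta,z^\theta)+(D^\theta)^\top\nabla_zF_K(\theta,z^\theta).\tag{1}$$

**The estimator.** Transport REINFORCE first computes estimates $\widehat z,\widehat D$ in an offline stage that does not use rewards. It then simulates trajectories whose population arguments are random perturbations of $\widehat z$. Its estimator $\widehat G$ is an average of terms
$$\widehat{\mathcal R}\,\big(\widehat{\mathcal S}_{\rm pol}+\widehat D^\top\widehat s\,\big),\tag{2}$$
where $\widehat{\mathcal R}$ is the return, $\widehat{\mathcal S}_{\rm pol}$ the policy score and $\widehat s$ the score of the perturbation.

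**One-period problems.** Our examples have $T=1$ and no running reward. The action has law $\mu^\theta$ and becomes the terminal state, so that $F(\theta,m)=\int g(x,m)\,\mu^\theta(dx)$. The problem *with reward $\phi$* has $g(x,m)=\int\phi\,dm$. We call $\phi$ *normalized* if $|\phi|$, $\|\nabla\phi\|$ and $\|\nabla^2\phi\|_{\rm op}$ are at most one everywhere.

**Hermite norms.** Let $\gamma=\mathcal N(0,I_d)$ and $\gamma_1=\mathcal N(0,1)$. We identify measures with their densities with respect to $\gamma$. Let $(h_\alpha)$ be the orthonormal Hermite basis of $L^2(\gamma)$. Write $f_k$ for the part of $f$ of degree $k$, and $\Pi_Lf=\sum_{k\le L}f_k$. Define
$$\|f\|_0^2=\int f^2\,d\gamma,\qquad \|f\|_*^2=\sum_{k\ge0}4^k\|f_k\|_0^2,$$
with associated Hilbert spaces $\mathbb H_0$ and $\mathbb H_*$. The first norm dominates total variation. By Villani (2009, Theorem 6.15) and Cauchy–Schwarz,
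$$\mathcal W_2^2(\mu,\nu)\le2\int\|x\|^2\,d|\mu-\nu|\le4d\,\|\mu-\nu\|_0.\tag{3}$$

**Moment encoders.** A *moment encoder* is a $C^\infty$ function of finitely many moments of the law, with values in $\mathcal Z_K$, that is constant outside a compact set. It takes this constant value when the moments do not exist. Its range is compact and its fitted paths are as smooth as the moments. Its fitting error is $O(M^{-1/2})$ whenever $M$ particles estimate the moments at that rate. These are the properties that Jamal et al. (2026) require of an encoder.

## 3 Mixture size and gradient accuracy

All proofs are in Appendix A.

### 3.1 An exponential gap

**Theorem 3.1 (Objective and gradient separation).** *Let $d$ be large enough, $1\le N\le2^{d/5}$ and $\Theta=\{\theta\in\mathbb R^N:\|\theta\|_1\le1/2\}$. There are laws $\mu^\theta$, affine in $\theta$, with smooth densities in $[1/2,3/2]$ and Fisher information at most $3I_N$, and normalized rewards $\phi_1,\dots,\phi_N$, whose objectives $J^1,\dots,J^N$ have the following properties.*

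1. *Each $J^i$ is affine, and $|\partial_iJ^i|\ge cd^{-5/4}$.*
2. *For each $\epsilon\in(0,1/2)$, a moment encoder with $K\le(d/\epsilon)^C$ satisfies $\varepsilon_K\le\epsilon$ and $\sup_{i,\theta}|J_K^i(\theta)-J^i(\theta)|\le\epsilon$.*
3. *For every $K$, every $C^1$ path $\theta\mapsto z^\theta\in\mathcal Z_K$ and every probability measure $\varpi$ on $\Theta$, some $i$ satisfies*
$$\int\|\nabla J_K^i(\theta)-\nabla J^i\|^2\,\varpi(d\theta)\ge\Big(1-\frac{3q_K}N\Big)\|\nabla J^i\|^2 .$$
4. *Run Transport REINFORCE at any $\theta$, with any $K$-component fitting procedure, scales and sample sizes chosen independently of $i$. Then some $i$ satisfies*
$$\mathbb E\|\widehat G-\nabla J^i\|^2\ge\Big(1-\frac{3q_K}N\Big)\|\nabla J^i\|^2 .$$
5. *If $q_K\le N/2$, then for every encoder there are an index $j$ and a smooth bounded reward $\phi$ with $\|\phi\|_0=1$ such that $\partial_jJ\ge cd^{-5/4}$ and $\nabla_zF_K(0,z^0)=0$.*

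For $N=\lfloor2^{d/5}\rfloor$, a small relative gradient error requires $K\ge2^{\Omega(d)}$. To defeat a given $K$, it is enough to take $N=300q_K$. Thus polynomially many parameters already allow $\varepsilon_K\le d^{-10}$ together with a relative squared gradient error of at least $0.99$.

Part 5 concerns the one-parameter problem on the $j$-th axis. By (1), its projected gradient vanishes at $\theta=0$ whatever the sensitivity. That reward has unit variance, but its Lipschitz constant may depend on $N$.

Parts 3–5 rest on an elementary rank bound. The main work is to show that they are compatible with part 2.

### 3.2 Populations with Gaussian noise

The mixtures behind Theorem 3.1 have components that are narrow in one direction. We now exclude such components. For $A\ge3$, let $\mathcal M_A$ be the convex set of laws
$$\mu=\int\mathcal N(y,I_d+S)\,Q(dy,dS),\qquad \|S\|_{\rm F}\le\tfrac1{16}\ \ Q\text{-a.s.},\qquad\int e^{16\|y\|^2}dQ\le A .$$
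For example, if each state is a drift of norm at most $R$ plus independent standard Gaussian noise, all population laws lie in $\mathcal M_A$ with $A=3e^{16R^2}$.

**Assumption 3.2 (Regular flow).** *For $1\le t\le T$, the map $\theta\mapsto\mu_t^\theta$ takes values in $\mathcal M_A$ and is $C^1$ into $\mathbb H_*$. Its derivative in every unit direction has norm at most $V$.*

By Lemma A.1 and Cauchy–Schwarz, the speed bound holds with $V=C\sqrt A$ when the directional scores of $Q$, or the velocities of its atoms, have second moment at most one.

**Theorem 3.3 (Objective and gradient encoders).** *Let $\delta\in(0,1/2)$ and $\ell=\log_2(A/\delta)$.*

1. *A moment encoder with $K\le(Ad/\delta)^C$ satisfies $\|\mathcal G_K(\mu)-\mu\|_*\le\delta$ on $\mathcal M_A$.*
2. *A moment encoder with $K\le(2d\ell)^{C\ell}$ satisfies, for every $\mu\in\mathcal M_A$ and every $f\in\mathbb H_*$ with $\int f\,d\gamma=0$,*
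$$\|\mathcal G_K(\mu)-\mu\|_0\le\delta,\qquad\|D\mathcal G_K(\mu)f-f\|_0\le\delta\|f\|_* .$$

**Corollary 3.4 (Consistency for the true gradient).** *Suppose Assumption 3.2 holds, and that $F$ is Fréchet differentiable when the $m_t$ range over probability densities in $\mathbb H_0$. Suppose also that $\|\nabla_{m_t}F\|_0\le L_F$, and that $\nabla_\theta F$ and each $\nabla_{m_t}F$ are $L_F$-Lipschitz for the distance $\max_t\|m_t-m_t'\|_0$. Then the encoder of Theorem 3.3(2) satisfies*
$$\sup_\theta\|\nabla J_K(\theta)-\nabla J(\theta)\|\le L_F(1+2TV)\,\delta .$$

With this encoder, a bias or root-mean-square bound relative to $\nabla J_K$ holds relative to $\nabla J$ after adding this term.

To state optimality, consider all one-period problems, with any $d_\theta$, that have a normalized reward and satisfy Assumption 3.2 with $A=3$ and $V=1$. We allow any encoder whose fitted paths are $C^1$ on these problems. Let $K_{\rm obj}(d,\delta)$ be the least $K$ for which one encoder achieves $\sup_\theta|J_K-J|\le\delta$ on all of them. Define $K_{\rm grad}(d,\delta)$ in the same way with $\sup_\theta\|\nabla J_K-\nabla J\|\le\delta$.

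**Theorem 3.5 (Optimal mixture size).** *There is an absolute $\delta_0>0$ such that, whenever $e^{-\sqrt d}\le\delta\le\delta_0$,*
$$K_{\rm obj}(d,\delta)\le(d/\delta)^C,\qquad d^{\,c\log(1/\delta)}\le K_{\rm grad}(d,\delta)\le d^{\,C\log(1/\delta)} .$$

At accuracy $1/d$, the objective needs polynomially many components and the gradient needs $d^{\Theta(\log d)}$.

### 3.3 The likelihood encoder

Jamal et al. (2026) propose maximizing the expected log-likelihood over a compact fitting set. Following their description, for $\kappa\in(0,1]$ let $\mathcal K_K(\kappa)\subset\mathcal Z_K$ be defined by
$$p_j\ge\kappa,\qquad\|y_j\|\le1/\kappa,\qquad\kappa I\preceq\Sigma_j\preceq I/\kappa,\qquad\langle e,y_{j+1}-y_j\rangle\ge\kappa,$$
where $p_j,y_j,\Sigma_j$ are the weights, means and covariances. A *likelihood encoder* selects any maximizer over $\mathcal K_K(\kappa_K)$, which is assumed nonempty.

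**Theorem 3.6 (Gradient reversal for every $K$).** *There is a one-period problem with $d=2$, $\Theta=[-1/2,1/2]$, a smooth bounded terminal reward and $J(\theta)=\theta$, which satisfies the hypotheses of Corollary 3.4 and has the following properties for likelihood encoders.*

1. *If $\kappa_K\to0$ fast enough, then $\sup_\theta|J_K(\theta)-J(\theta)|\to0$.*
2. *For every $K$ and $\kappa_K$, every likelihood maximizer $z$ for $\mu^0$ satisfies $\nabla_zF_K(0,z)=0$ and $\nabla_\theta F_K(0,z)=-1$.*

*In particular, $J_K'(0)=-J'(0)$ whenever the fitted path is differentiable at $0$.*

If the fitted path is $C^1$, as Jamal et al. (2026) assume, the gradient flow of $J_K$ started at any $\theta\le0$ never becomes positive. Its optimality gap is then at least $1/2$ for every $K$. Changing the sensitivity matrix does not help, since in (1) it multiplies zero.

In this example the first state coordinate is irrelevant to the reward, and the second is Gaussian at $\theta=0$. The fit spends all its components on the first coordinate. To first order, it can then change only the mean and variance of the second. The effect resembles the degeneracy of over-specified mixtures (Chen, 1995), but it does not require the law to be a finite mixture.

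## 4 Encoder algorithm

The encoder of Theorem 3.3(2) has two parts. A coarse mixture follows the law closely, with a derivative that is bounded but possibly wrong. A fixed reserve of Gaussians then cancels the low-degree Hermite part of the residual. The residual is small enough to keep the reserve weights positive, although its derivative need not be small.

**Algorithm 1 (Gradient-accurate encoder).** The inputs are $A$ and $\delta$.

*Preparation, independent of the law.*

1. Set $\ell=\lceil\log_2(CA/\delta)\rceil$ and $\tau=2^{-\ell}$.
2. Take the $p$ reserve Gaussians, the map $\mathcal T$ and the bound $W$ from Lemma A.5. Let $\bar\nu$ be the uniform mixture of the reserve.
3. Take the coarse encoder of Lemmas A.3 and A.4, with accuracy $\tau/(2pW)$ in $\mathbb H_*$.

*Encoding a law $\mu$.*

4. Compute its coarse mixture $\nu$.
5. Form $(1-\tau)\nu+\tau\bar\nu+\mathcal T\Pi_\ell(\mu-\nu)$.
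6. Separate and order the heights by Lemma A.2.

## 5 Conclusion

A small projection error does not imply an accurate policy gradient. The required mixture sizes can differ exponentially in the dimension. On the class of Theorem 3.5 they are polynomial and quasi-polynomial, respectively. For the likelihood encoder in dimension two, no mixture size gives a general gradient guarantee.

The results have limits. The lower bounds assume that the encoder is chosen without knowledge of the reward, and they concern one gradient evaluation. They do not show that a stochastic method with finite steps fails to optimize; the barrier in Theorem 3.6 becomes shallow as $K$ grows. The upper bounds count components only. We control neither the cost of evaluating the encoder nor its effect on the constants in the sampling bounds. Finally, the constants in the exponents of Theorem 3.5 do not match.

## A Proofs

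### A.1 Common definitions

We take $e$ as the first coordinate axis and use three standard results.

- *Maurey's lemma* (see Barron, 1993). If $Y$ is Hilbert-valued and $\mathbb E\|Y\|^2\le v$, some average of $k$ values of $Y$ is within $\sqrt{v/k}$ of $\mathbb EY$.
- *Johnson and Lindenstrauss (1984).* Any $P$ points in a Hilbert space can be mapped into $\mathbb R^n$, with $n\le C\log(2P)$, so that every distance is multiplied by a factor in $[1/2,1]$.
- *Kirszbraun's theorem* (Benyamini and Lindenstrauss, 2000, Chapter 1). A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant.

For $\xi=(y,S)$, let $\mathsf n_\xi$ be the density of $\mathcal N(y,I+S)$ with respect to $\gamma$, and set $\|\xi\|^2=\|y\|^2+\|S\|_{\rm F}^2$. For $\|S\|_{\rm op}<1$, Gaussian integration gives
$$\|\mathsf n_\xi\|_0^2=\det(I-S^2)^{-1/2}\exp\big(y^\top(I-S)^{-1}y\big).\tag{4}$$
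By dominated convergence, $\xi\mapsto\mathsf n_\xi$ is $C^1$ into $\mathbb H_0$ on $\Xi_0=\{\|S\|_{\rm op}<1\}$.

**Lemma A.1 (Gaussian components).** *The map $\xi\mapsto\mathsf n_\xi$ is $C^1$ into $\mathbb H_*$ on $\Xi_*=\{\|S\|_{\rm op}<1/4\}$. If $\|S\|_{\rm F}\le1/16$, then $\mathsf n_\xi$ and its derivative have norm at most $Ce^{8\|y\|^2}$ in $\mathbb H_*$.*

*Proof.* The Bargmann transform $\tilde f(t)=\int e^{t^\top x-t^\top t/2}f(x)\,\gamma(dx)$ sends $h_\alpha$ to $t^\alpha/\sqrt{\alpha!}$. For a standard complex Gaussian vector $Z$, it follows that
$$\|f\|_0^2=\mathbb E|\tilde f(Z)|^2,\qquad\|f\|_*^2=\mathbb E|\tilde f(2Z)|^2 .$$
The transform of $\mathsf n_\xi$ is $e^{p_\xi}$, where $p_\xi(t)=t^\top y+t^\top St/2$. Hence the isometry $f\mapsto\sum_k2^kf_k$ from $\mathbb H_*$ onto $\mathbb H_0$ sends $\mathsf n_{(y,S)}$ to $\mathsf n_{(2y,4S)}$. This proves the first claim.

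The derivative in direction $\xi'$ has transform $p_{\xi'}e^{p_\xi}$. Equivalence of moments for Gaussian quadratic polynomials gives $\mathbb E|p_{\xi'}(2Z)|^4\le C\|\xi'\|^4$. By (4),
$$\mathbb E|e^{p_\xi(2Z)}|^4=\|\mathsf n_{(4y,8S)}\|_0^2\le2e^{32\|y\|^2}.$$
Cauchy–Schwarz gives both bounds. ∎

### A.2 Stable encoders

In this subsection, $(\mathbb H,\Xi)$ is either $(\mathbb H_0,\Xi_0)$ or $(\mathbb H_*,\Xi_*)$, and $\mathcal M\subset\mathbb H$ is a bounded convex set of laws.

A *pre-encoder* consists of weights $p_j$ and parameters $\xi_j\in\Xi$, for $j\le K$, that are smooth functions of finitely many moments. The weights sum to one and are nonnegative on $\mathcal M$. Each component has constant height.

**Lemma A.2 (Positivity and ordering).** *The mixture map of a pre-encoder and its derivative can be approximated arbitrarily well in $\mathbb H$, uniformly on $\mathcal M$, by those of a moment encoder with the same $K$. This encoder can be chosen to be a pre-encoder as well.*

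*Proof.* Let $\mathcal C$ be the closure of the set of moment vectors of $\mathcal M$. It is compact, since moments are bounded linear functionals on $\mathbb H$.

Replace $p_j$ by $(1-\kappa)p_j+\kappa/K$, and shift the $j$-th mean by $j\kappa e$. For small $\kappa>0$ the constant heights are distinct, so one fixed permutation orders them. The resulting parameter map $z(\cdot)$ lies in $\mathcal Z_K$ on a neighborhood of $\mathcal C$. Since $\xi\mapsto\mathsf n_\xi$ is $C^1$, the mixture and its derivative change by $o(1)$ on $\mathcal C$ as $\kappa\to0$.

Take $z_0\in z(\mathcal C)$ and a smooth cutoff $\chi\in[0,1]$ that is compactly supported in this neighborhood and equals one near $\mathcal C$. By convexity, $z_0+\chi\,(z-z_0)$ has the required properties. ∎

For $\Lambda\ge2$, call $\mathcal M$ *$\Lambda$-sparse* if for every $\epsilon\in(0,1/2)$ there are an integer $k$ and a finite set $\mathcal S_\epsilon$ such that:

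- each element of $\mathcal S_\epsilon$ is an equal-weight mixture of $k$ Gaussians with parameters in $\Xi$;
- each law in $\mathcal M$ is within $\epsilon$ of $\mathcal S_\epsilon$;
- $k$, $\log|\mathcal S_\epsilon|$ and the total number of distinct heights in $\mathcal S_\epsilon$ are at most $(\Lambda/\epsilon)^C$.

**Lemma A.3 (Stable encoder).** *If $\mathcal M$ is $\Lambda$-sparse and $\epsilon\in(0,1/2)$, there is a moment encoder, which is also a pre-encoder, with $K\le(\Lambda/\epsilon)^C$ and*
$$\|\mathcal G_K(\mu)-\mu\|\le\epsilon,\qquad\|D\mathcal G_K(\mu)\|_{\mathbb H\to\mathbb H}\le4\qquad(\mu\in\mathcal M).$$

*Proof.* It suffices to obtain error $C\epsilon$.

*Dimension reduction.* This step follows Cohen et al. (2022). Sparsity gives a $2\epsilon$-net inside $\mathcal M$ with at most $|\mathcal S_\epsilon|$ points. Embed the net in $\mathbb R^n$, with $n\le(\Lambda/\epsilon)^C$, by the Johnson–Lindenstrauss lemma.

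Extend the embedding to a $1$-Lipschitz map $\Phi_0:\mathbb H\to\mathbb R^n$, and its inverse to a $2$-Lipschitz map $\Gamma_0$ on $\mathbb R^n$. After projection onto the convex hull of the net, $\Gamma_0$ takes values in $\mathcal M$. The map $\Gamma_0\circ\Phi_0$ fixes the net, so it moves each law of $\mathcal M$ by at most $6\epsilon$.

As $\mathcal M$ is totally bounded, $\|\Pi_L\mu-\mu\|\le\epsilon$ on $\mathcal M$ for some $L$. Mollify $\Phi_0$ on the range of $\Pi_L$ and compose with $\Pi_L$. This gives a smooth $1$-Lipschitz function $\Phi$ of finitely many moments, within $2\epsilon$ of $\Phi_0$ on $\mathcal M$. Let $\Gamma$ be the convolution of $\Gamma_0$ with $\mathcal N(0,\epsilon^2I_n/n)$. Then $\Gamma$ takes values in $\mathcal M$, and
$$\|D\Gamma\|\le2,\qquad\|D^2\Gamma\|\le H:=2\sqrt n/\epsilon,\qquad\|\Gamma(\Phi(\mu))-\mu\|\le12\epsilon\quad(\mu\in\mathcal M).$$

*A partition of unity.* We use the shifted grids of dimension theory (Ostrand, 1965). Fix a small $\sigma>0$. For $r=0,\dots,n$, grid $r$ consists of the cubes of side $\sigma$ of the standard grid, shifted by $r\sigma/(n+1)$ in every coordinate.

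Each coordinate of a point is at distance less than $\sigma/(2n+2)$ from the walls of at most one grid. So in some grid the point is at least that far from all walls.

For each cube $U$, take a smooth bump with values in $[0,1]$ and gradient at most $Cn/\sigma$. Choose it compactly supported in the interior of $U$, and equal to one at points of $U$ at distance at least $\sigma/(2n+2)$ from $\partial U$. The bumps sum to at least one, and at most $n+1$ are nonzero at any point. Normalizing gives a smooth partition of unity $(\chi_U)$ with $\sum_U\|\nabla\chi_U\|\le Cn^2/\sigma$.

*Local affine mixtures.* Let $v_0$ be the lowest corner of $U$, and let $v_i=v_0+n\sigma e_i$ for $1\le i\le n$. The simplex with these vertices contains $U$, so its barycentric coordinates $\lambda_{U,i}$ are nonnegative on $U$. Choose $\nu_{U,i}\in\mathcal S_{\sigma^2}$ within $\sigma^2$ of $\Gamma(v_i)$, and set $\Gamma_U=\sum_{i=0}^n\lambda_{U,i}\,\nu_{U,i}$.

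We have $\partial_i\Gamma_U=(\nu_{U,i}-\nu_{U,0})/(n\sigma)$, and every point of $[v_0,v_i]$ is within $2n\sigma$ of every point of $U$. Therefore, on $U$,
$$\|\partial_i\Gamma_U-\partial_i\Gamma\|\le2\sigma/n+2Hn\sigma\le3Hn\sigma .$$
Integrating from $v_0$ gives $\|\Gamma_U-\Gamma\|\le4Hn^2\sigma^2$ on $U$.

Set $\widehat\Gamma=\sum_U\chi_U\Gamma_U$. Differentiating $\widehat\Gamma-\Gamma=\sum_U\chi_U(\Gamma_U-\Gamma)$ gives
$$\|\widehat\Gamma-\Gamma\|+\|D\widehat\Gamma-D\Gamma\|\le CHn^4\sigma .$$
Choose $\sigma=c\epsilon/(Hn^4)$. Then $\widehat\Gamma\circ\Phi$ has error at most $13\epsilon$ on $\mathcal M$, and its derivative has norm at most $3$.

*Labels.* Let $k$ be the number of components of the mixtures in $\mathcal S_{\sigma^2}$. Use labels $(r,i,j,t)$, where $r$ is a grid, $0\le i\le n$, $1\le j\le k$, and $t$ is a height occurring in $\mathcal S_{\sigma^2}$. There are at most $(\Lambda/\epsilon)^C$ labels.

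Let $U$ belong to grid $r$. If the $j$-th component of $\nu_{U,i}$ has height $t$, the label carries this component on the support of $\chi_U$, with weight $\chi_U\lambda_{U,i}/k$. Otherwise its weight on $U$ is zero.

Within one grid, the supports are compact subsets of disjoint open cubes. Using slightly larger cutoffs, interpolate the parameter of the label linearly to $(te,0)$ outside these supports. The parameter is then smooth, stays in $\Xi$, and has constant height $t$. This realizes $\widehat\Gamma\circ\Phi$ as a pre-encoder, and Lemma A.2 completes the proof. ∎

### A.3 The gradient-accurate encoder

**Lemma A.4 (Sparsity).** *The class $\mathcal M_A$ is bounded by $C\sqrt A$ and is $(Ad)$-sparse in $\mathbb H_*$.*

*Proof.* The bound follows from Lemma A.1. Fix $\tau\in(0,1/2)$ and define $\tilde\xi$ in two cases.

If $e^{8\|y\|^2}>1/\tau$, set $\tilde\xi=0$. Lemma A.1 gives $\|\mathsf n_\xi-\mathsf n_{\tilde\xi}\|_*\le C\tau e^{16\|y\|^2}$.

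Otherwise, round each entry of $\xi$ toward zero to a multiple of $\tau^2/(2d)$. This moves $\xi$ by at most $\tau^2$ and increases neither $\|y\|$ nor $\|S\|_{\rm F}$. Lemma A.1 gives $\|\mathsf n_\xi-\mathsf n_{\tilde\xi}\|_*\le C\tau$.

Replacing $\xi$ by $\tilde\xi$ therefore changes a law of $\mathcal M_A$ by at most $CA\tau$. Since $\|\mathsf n_{\tilde\xi}\|_*\le C/\tau$, Maurey's lemma with $k=\lceil\tau^{-4}\rceil$ adds an error of at most $C\tau$. Each entry of $\tilde\xi$, including the height, takes at most $Cd/\tau^3$ values. The logarithm of the number of resulting mixtures is thus at most $Ckd^2\log(d/\tau)$. Take $\tau=\epsilon/(CA)$. ∎

**Lemma A.5 (Reserve).** *Let $\ell\ge1$ be an integer. There are $p\le(2d)^{2\ell}$ Gaussians $\mathcal N(y_j,I)$ with $\|y_j\|\le1$, a number $1\le W\le(2d\ell)^{C\ell}$, and a linear map $\mathcal Tf=\sum_jc_j(f)\,\mathsf n_{(y_j,0)}$ with the following properties. For every mean-zero polynomial $f$ of degree at most $\ell$,*
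$$\sum_jc_j(f)=0,\qquad\max_j|c_j(f)|\le W\|f\|_0,\qquad\|\mathcal Tf-f\|_0\le2^{-\ell}\|f\|_0 .$$

*Proof.* Let $\mathcal I=\{\beta\in\mathbb N^d:|\beta|\le2\ell\}$ and $p=|\mathcal I|\le(d+1)^{2\ell}$. For a polynomial $u$ of degree at most $2\ell$, Newton's formula reads
$$u(y)=\sum_{\beta\in\mathcal I}\Delta^\beta u(0)\binom y\beta .$$
Every coefficient of the polynomial $\binom y\beta$ has absolute value at most one. The forward difference $\Delta^\beta u(0)$ combines values of $u$ on $\mathcal I$ with total absolute weight $2^{|\beta|}\le4^\ell$. Extracting the coefficient of $y^\alpha$ gives numbers $w_{\alpha\beta}$ with
$$\sum_{\beta\in\mathcal I}w_{\alpha\beta}\,\beta^{\alpha'}=\mathbf 1_{\{\alpha=\alpha'\}}\quad(|\alpha'|\le2\ell),\qquad\sum_{\beta\in\mathcal I}|w_{\alpha\beta}|\le4^\ell p .\tag{5}$$

Set $\omega=1/(512d^4\ell^3)$. Let $\mathcal T$ vanish on constants, and for $1\le|\alpha|\le\ell$ define
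$$\mathcal Th_\alpha=\omega^{-|\alpha|}\sqrt{\alpha!}\sum_{\beta\in\mathcal I}w_{\alpha\beta}\,\mathsf n_{(\omega\beta,0)} .$$
The coefficients sum to zero by (5) with $\alpha'=0$. They satisfy the stated bound with $W=p^2(4\ell/\omega)^\ell$.

We have $\mathsf n_{(y,0)}=\sum_{\alpha'}y^{\alpha'}h_{\alpha'}/\sqrt{\alpha'!}$. Its part of degree $k$ has norm $\|y\|^k/\sqrt{k!}$. For $\|y\|\le1$, its part of degree above $2\ell$ therefore has norm at most $\|y\|^{2\ell}$. By (5), $\Pi_{2\ell}\mathcal Th_\alpha=h_\alpha$. Since $\|\omega\beta\|\le2\ell\omega\le1$,
$$\|\mathcal Th_\alpha-h_\alpha\|_0\le\omega^{-\ell}\ell^\ell\,4^\ell p\,(2\ell\omega)^{2\ell}=p\,(16\ell^3\omega)^\ell .$$
Summing over at most $p$ basis vectors bounds the operator norm of $\mathcal T-I$ on mean-zero polynomials of degree at most $\ell$ by $(256d^4\ell^3\omega)^\ell=2^{-\ell}$. ∎

*Proof of Theorem 3.3.* Part 1 follows from Lemmas A.3 and A.4.

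For part 2, use the notation of Algorithm 1. Its value of $\ell$ differs from that in the theorem by a bounded amount. Let $r=\mu-\nu$, which has mean zero and satisfies $\|r\|_*\le\tau/(2pW)$. Define
$$\mathcal G(\mu)=(1-\tau)\nu+\tau\bar\nu+\mathcal T\Pi_\ell r .$$
The weights sum to one, and each reserve weight is at least $\tau/p-W\|r\|_0\ge\tau/(2p)$. All weights and parameters are smooth functions of finitely many moments, and all heights are constant. So $\mathcal G$ comes from a pre-encoder, with at most
$$p+(2AdpW/\tau)^C\le(2d\ell)^{C'\ell}$$
components. Its error is
$$\mathcal G(\mu)-\mu=\tau(\bar\nu-\nu)-(I-\Pi_\ell)r+(\mathcal T-I)\Pi_\ell r .\tag{6}$$

We have $\|(I-\Pi_\ell)r\|_0\le\tau\|r\|_*$, and Lemma A.5 gives the same bound for the last term. Hence $\|\mathcal G(\mu)-\mu\|_0\le C\sqrt A\,\tau$.

Now differentiate (6) in a mean-zero direction $f$. Lemma A.3 gives $\|\dot\nu\|_*\le4\|f\|_*$, and so $\|\dot r\|_*\le5\|f\|_*$. The same operator bounds give
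$$\|D\mathcal G(\mu)f-f\|_0\le(4+5+5)\,\tau\|f\|_* .$$
With a large enough constant in the definition of $\ell$, both error factors are at most $\delta/2$. Apply Lemma A.2. ∎

*Proof of Corollary 3.4.* Write $\nu_t=\mathcal G_K(\mu_t^\theta)$, and let dots denote derivatives in a unit direction $w$. By the chain rule,
$$\begin{aligned}\langle\nabla J_K-\nabla J,w\rangle={}&\langle\nabla_\theta F(\theta,\nu)-\nabla_\theta F(\theta,\mu^\theta),w\rangle+\sum_t\langle\nabla_{m_t}F(\theta,\nu),\dot\nu_t-\dot\mu_t\rangle_0\\&+\sum_t\langle\nabla_{m_t}F(\theta,\nu)-\nabla_{m_t}F(\theta,\mu^\theta),\dot\mu_t\rangle_0 .\end{aligned}$$
The three terms are bounded by $L_F\delta$, $TL_FV\delta$ and $TL_FV\delta$. ∎

### A.4 Lower bounds

Fix an even $\ell\ge4$ and $\rho\in(0,1)$. Define the Hermite function
$$s(a)=\frac{e^{a^2/2}}{\sqrt{2^\ell\ell!}}\,\frac{d^\ell}{da^\ell}e^{-a^2}.$$
It satisfies $|s|\le1$ (Indritz, 1961). Integration by parts shows that $s$ is orthogonal in $L^2(\gamma_1)$ to polynomials of degree below $\ell$, and that
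$$\int e^{\mathrm ita}s(a)\,\gamma_1(da)=\frac{(\mathrm it)^\ell e^{-t^2/4}}{\sqrt{2^{\ell+1}\ell!}} .\tag{7}$$

Set $\psi(t)=\int s(\rho t+\sqrt{1-\rho^2}\,a)\,\gamma_1(da)$. For a unit vector $u$, let $\psi_u(x)=\psi(\langle u,x\rangle)$. Then $|\psi_u|\le1$, and Gaussian conditioning gives
$$\psi_u\,\gamma=\int\mathcal N(\rho au,\ I-\rho^2uu^\top)\,s(a)\,\gamma_1(da).\tag{8}$$

Write $s=\sum_{k\ge\ell}\hat s_kh_k$, so that $\psi=\sum_{k\ge\ell}\rho^k\hat s_kh_k$. The functions $h_k(\langle u,\cdot\rangle)$ and $h_k(\langle v,\cdot\rangle)$ have inner product $\langle u,v\rangle^k$. Hence
$$|\langle\psi_u,\psi_v\rangle_0|\le\|\psi_u\|_0^2\,\langle u,v\rangle^\ell,\qquad\text{and, if }\rho=\tfrac18,\qquad|\langle\psi_u,\psi_v\rangle_*|\le16^{-\ell}\langle u,v\rangle^\ell .\tag{9}$$

**Lemma A.6 (Directions).** *If $1\le N\le\frac18((d-1)/\ell)^{\ell/2}$, there are unit vectors $u_1,\dots,u_N\in e^\perp$ such that $\sum_{j\ne i}\langle u_i,u_j\rangle^\ell\le1/2$ for every $i$.*

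*Proof.* Independent uniform unit vectors in $e^\perp$ satisfy
$$\mathbb E\langle u,v\rangle^\ell=\frac{1\cdot3\cdots(\ell-1)}{(d-1)(d+1)\cdots(d+\ell-3)}\le\Big(\frac\ell{d-1}\Big)^{\ell/2}.$$
Draw $2N$ such vectors. For some realization, the average of the $2N$ sums is at most $1/4$. At least $N$ sums are then at most $1/2$, and we keep $N$ of the corresponding vectors. ∎

With these vectors and $\|\theta\|_1\le1/2$, define
$$\mu^\theta=\Big(1+\sum_{j=1}^N\theta_j\psi_{u_j}\Big)\gamma,\qquad\phi_i(x)=\frac1{2\ell}\cos\big(\sqrt{2\ell}\,\langle u_i,x\rangle\big).\tag{10}$$
The rewards are normalized and the densities lie in $[1/2,3/2]$. By (9), the Gram matrix of the $\psi_{u_j}$ in $\mathbb H_0$ has operator norm at most $\frac32\|\psi_{u_1}\|_0^2\le\frac32$. The Fisher information is therefore at most $3I_N$.

**Lemma A.7 (Rank bound).** *The objectives of (10) are affine. The number $b=|\partial_iJ^i|$ does not depend on $i$, and*
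$$b\ge\frac{\rho^\ell e^{-(1-\rho^2)\ell/2}}{5\ell^{5/4}} .\tag{11}$$
*For every subspace $E\subset\mathbb R^N$ of dimension at most $q$,*
$$\frac1N\sum_{i=1}^N\frac{\operatorname{dist}(\nabla J^i,E)^2}{\|\nabla J^i\|^2}\ge1-\frac{3q}N .\tag{12}$$

*Proof.* The gradient $\nabla J^i$ is the $i$-th row of the matrix $B_{ij}=\int\phi_i\psi_{u_j}\,d\gamma$. By (7) and (8),
$$B_{ij}=\frac{(-1)^{\ell/2}e^{-\ell}}{2\ell}\cdot\frac{t^\ell e^{t^2/4}}{\sqrt{2^{\ell+1}\ell!}},\qquad t=\rho\sqrt{2\ell}\,\langle u_i,u_j\rangle .$$
In particular,
$$b=\frac{\rho^\ell e^{-(1-\rho^2)\ell/2}}{2\ell}\Big(\frac{\ell^\ell e^{-\ell}}{2\,\ell!}\Big)^{1/2},$$
and $\ell!\le3\sqrt\ell\,\ell^\ell e^{-\ell}$ gives (11).

The matrix $B$ is symmetric and $|B_{ij}|\le b\langle u_i,u_j\rangle^\ell$, so $\|B\|_{\rm op}\le3b/2$. Writing $\mathrm{pr}_E$ for the orthogonal projection onto $E$,
$$\sum_i\|\mathrm{pr}_E\nabla J^i\|^2=\|B\,\mathrm{pr}_E\|_{\rm F}^2\le\tfrac94\,qb^2 .$$
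Every row has norm at least $b$, which proves (12). ∎

*Proof of Theorem 3.1.* Let $\ell$ be the largest even integer at most $(d-1)/4$, and let $\rho^2=1-1/\ell$. For large $d$,
$$\tfrac18\big((d-1)/\ell\big)^{\ell/2}\ge2^{\ell-3}\ge2^{d/5},$$
so the family (10) exists.

*Part 1.* This follows from (11), since $\rho^\ell\ge1/2$ and $(1-\rho^2)\ell=1$.

*Part 2.* The class $\mathcal M=\{\mu^\theta:\theta\in\Theta\}$ is the convex hull of the $2N$ laws $1\pm\psi_{u_j}/2$. By (8), each of these is a mixture of the Gaussians $\xi(a)=(\rho au_j,-\rho^2u_ju_j^\top)$, with mixing density at most $3/2$ relative to $\gamma_1$. By (4),
$$\int\|\mathsf n_{\xi(a)}\|_0^2\,\gamma_1(da)=(1-\rho^4)^{-1/2}\int e^{\rho^2a^2/(1+\rho^2)}\,\gamma_1(da)=\frac1{1-\rho^2}=\ell .$$

Let $k=\lceil Cd/\epsilon^2\rceil$. By Maurey's lemma, each of the $2N$ laws is within $\epsilon/2$ of an equal-weight mixture of $k$ such Gaussians; fix one such mixture for each. By the same lemma, every $\mu^\theta$ is within $\epsilon/2$ of an average of $k$ of the $2N$ laws.

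This gives a set $\mathcal S_\epsilon$ of at most $(2N)^k$ mixtures with $k^2$ components, all of height zero. Thus $\mathcal M$ is $d$-sparse in $\mathbb H_0$. Apply Lemma A.3 with accuracy $\epsilon^2/(4d)$, and then (3). The objective bound follows because the rewards are $1$-Lipschitz.

*Part 3.* Here $F_K$ does not depend on $\theta$. By (1), every $\nabla J_K^i(\theta)$ lies in the range of $(D^\theta)^\top$. This subspace has dimension at most $q_K$ and does not depend on $i$. Integrate (12) against $\varpi$ and choose an index whose term is at least the average.

*Part 4.* Condition on the offline stage, and let $E$ be the range of $\widehat D^\top$. Its distribution does not depend on $i$. The return in (2) is a bounded function of the perturbed population argument, which is conditionally independent of the action. The policy score is bounded and centered. Hence $\mathrm{pr}_{E^\perp}\widehat G$ has conditional mean zero, and Jensen's inequality gives
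$$\mathbb E\|\widehat G-\nabla J^i\|^2\ge\mathbb E\operatorname{dist}(\nabla J^i,E)^2 .$$
Take expectations in (12).

*Part 5.* Let $Y\subset\mathbb H_0$ be the span of the unit vectors $f_j=\psi_{u_j}/\|\psi_{u_j}\|_0$. Let $Y_0\subset Y$ be the kernel of the linear map
$$\phi\mapsto\nabla_z\int\phi\,d\mathcal D_K(z)\Big|_{z=z^0}.$$
It has codimension at most $q_K$ in $Y$. The Gram matrix of the $f_j$ has norm at most $3/2$, so
$$\sum_j\|f_j-\mathrm{pr}_{Y_0}f_j\|_0^2\le\tfrac32q_K\le\tfrac34N .$$
Some $j$ therefore satisfies $\|\mathrm{pr}_{Y_0}f_j\|_0\ge1/2$. Let $\phi$ be this projection divided by its norm. Then $\nabla_zF_K(0,z^0)=0$, and
$$\partial_jJ=\langle\phi,\psi_{u_j}\rangle_0\ge\tfrac12\|\psi_{u_j}\|_0\ge\tfrac12b .$$
The last inequality uses $b=|\langle\phi_j,\psi_{u_j}\rangle_0|$ and $\|\phi_j\|_0\le1$. ∎

*Proof of Theorem 3.5.* A normalized reward has $\|\phi\|_0\le1$. The upper bounds thus follow from Theorem 3.3, using $\log(1/\delta)\le\sqrt d$.

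For the lower bound, take $\rho=1/8$, and let $\ell$ be the largest even integer with $40^{-\ell}\ge2\delta$. If $\delta_0$ is small enough, then $\ell$ and $d$ are large and
$$c\log(1/\delta)\le\ell\le\sqrt d/3 .$$
Lemma A.6 then allows $N=\lfloor d^{\ell/4}/8\rfloor$.

We check that (10) belongs to the class. In (8) we have $\|S\|_{\rm F}=1/64$, and
$$\tfrac32\int e^{16\rho^2a^2}\,\gamma_1(da)=\tfrac32\sqrt2<3 .$$
Hence $\mu^\theta\in\mathcal M_3$. By (9) and Lemma A.6, the squared speed in $\mathbb H_*$ is at most $\frac32\,16^{-\ell}\le1$.

Since $\ell\ge4$, (11) gives $b\ge40^{-\ell}\ge2\delta$. If $q_K\le N/6$, then (1) and (12) give a reward with gradient error at least $b/\sqrt2>\delta$. Accuracy $\delta$ therefore requires $3Kd^2\ge q_K>N/6$. This yields $K\ge d^{\ell/4-2}/288\ge d^{\,c\log(1/\delta)}$. ∎

### A.5 The likelihood encoder

*Proof of Theorem 3.6.* Take $\psi$ from Appendix A.4 with $\ell=4$ and $\rho=1/8$. It is smooth, has bounded derivatives, and is orthogonal in $L^2(\gamma_1)$ to quadratic polynomials. Let $\beta$ be the convolution of $\gamma_1$ with the uniform law on $[-1,1]$. Define
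$$\mu^\theta=\beta\otimes(1+\theta\psi)\gamma_1,\qquad\phi(x)=\frac{\psi(x_2)}{\int\psi^2\,d\gamma_1},\qquad g(x,m)=2\int\phi\,dm-\phi(x).$$
Since $\int\phi\,d\mu^\theta=\theta$,
$$F(\theta,m)=2\int\phi\,dm-\theta,\qquad J(\theta)=\theta .$$

By (8), $\mu^\theta=Q^\theta*\mathcal N(0,\Sigma_0)$ with $\Sigma_0=\operatorname{diag}(1,1-\rho^2)$. Here $Q^\theta$ is the law of $(U,\rho a)$, where $U$ is uniform on $[-1,1]$ and $a\sim(1+\theta s)\gamma_1$ is independent of $U$. The flow is affine and lies in $\mathcal M_A$ for an absolute $A$. As $F$ is affine and $\phi$ is bounded, the hypotheses of Corollary 3.4 hold.

*Part 1.* Maximizing the likelihood is equivalent to minimizing $\mathrm{KL}(\mu^\theta\,\|\,\mathcal D_K(z))$, which is finite for every $z$.

The family $(Q^\theta)$ is compact in $\mathcal W_2$. So there are numbers $r_K\to0$ and, for each $K$, a finite list of uniform laws $\widehat Q$ on $K$ points with distinct first coordinates, such that every $Q^\theta$ is within $r_K$ of the list. For small enough $\kappa_K$, all the mixtures $\widehat Q*\mathcal N(0,\Sigma_0)$ are feasible.

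Joint convexity of relative entropy, applied along an optimal coupling, gives
$$\mathrm{KL}\big(\mu^\theta\,\|\,\widehat Q*\mathcal N(0,\Sigma_0)\big)\le\frac{\mathcal W_2^2(Q^\theta,\widehat Q)}{2(1-\rho^2)} .$$
The fitted law therefore has relative entropy at most $r_K^2$, uniformly in $\theta$. Pinsker's inequality and boundedness of $\phi$ prove the claim.

*Part 2.* Let $z$ be a maximizer for $\mu^0=\beta\otimes\gamma_1$. Write $\nu=\mathcal D_K(z)$, and let $\nu_1$ be its first marginal. Define $z'$ by keeping the weights and replacing each component by the product of its first marginal with $\gamma_1$.

This operation preserves heights and does not increase the norms of the means. The new covariance eigenvalues are $(\Sigma_j)_{11}$ and $1$, and both lie in $[\kappa_K,1/\kappa_K]$. Hence $z'$ is feasible, and $\mathcal D_K(z')=\nu_1\otimes\gamma_1$. The chain rule for relative entropy gives
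$$\mathrm{KL}(\mu^0\,\|\,\nu)=\mathrm{KL}(\mu^0\,\|\,\nu_1\otimes\gamma_1)+\int\mathrm{KL}\big(\gamma_1\,\|\,\nu(\cdot\mid x_1)\big)\,\beta(dx_1).$$
Optimality of $z$ forces the integral to vanish. Since $\beta$ has a positive density, $\nu=\nu_1\otimes\gamma_1$.

Distinct nondegenerate Gaussian densities are linearly independent (Yakowitz and Spragins, 1968), and the weights are positive. So every component of $z$ is a component of $z'$, and has second marginal $\gamma_1$.

The integral of $\phi$ against a Gaussian depends only on the mean and variance of its second marginal. At mean zero and variance one, this integral and its two partial derivatives are multiples of
$$\int\psi\,d\gamma_1,\qquad\int t\,\psi(t)\,\gamma_1(dt),\qquad\int(t^2-1)\,\psi(t)\,\gamma_1(dt).$$
All three vanish. Thus the derivative of $F_K(0,\cdot)$ at $z$ vanishes in every weight, mean and covariance coordinate. Since $\nabla_\theta F_K=-1$, equation (1) gives $J_K'(0)=-1$ whenever the fitted path is differentiable at $0$. ∎
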